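\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poisson}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rhoV}{\rho_{\mathrm V}}
\newcommand{\rhoX}{\rho_{\mathrm X}}

\title{Successive low scores in a one-step Gaussian selection model:\\
A short proof of the square-root threshold for total correlation}
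\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model of parallel unmasking due to Linjun Li, the $K$ lowest of $N$
autoregressive chi-square scores are selected, and their positions are charged
a Gaussian total correlation. Li proved that this cost vanishes for budgets
sufficiently far below $\sqrt N$ and obeys Poisson lower bounds when
$K\sim\lambda\sqrt N$. We give a short, self-contained proof of both theorems,
with the same constants. Each low score is treated as a trial, which succeeds
if the next score is also low. A direct comparison with a binomial variable
then replaces the multi-point estimates, block decoupling and factorial moments
of the original proof. The only estimate needed on the score field is a bound
on its transition density. The argument also removes a logarithmic loss: the
cost vanishes in probability if and only if $K=o(\sqrt N)$.
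\end{abstract}

\section{Introduction}\label{sec:introduction}

We revisit the selection model of \citet{li2026}, in which a scheduler keeps
the $K$ positions of lowest score in a dependent sequence of length $N$ and
pays a cost determined by the gaps between them. Li's two main theorems place
the onset of this cost near $K=\sqrt N$. Our concern is with their proof:

\begin{quote}
How much must one know about the joint law of the low scores in order to
obtain the square-root threshold and its constants?
\end{quote}

The model comes from masked discrete diffusion, where several tokens are drawn
at once from their marginals \citep{austin2021,chang2022,sahoo2024}. The
dependence discarded by such a step is the total correlation of the drawn
tokens \citep{watanabe1960}. Recent work examines how far marginal confidence
can certify or predict that quantity \citep{webb2026,asadov2026}. Here we deal
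only with the Gaussian model, for which we know of no proof other than Li's.

The parameters are an integer $m\ge1$ and numbers $\rhoV,\rhoX$ with
$0<|\rhoV|,|\rhoX|<1$. From independent $N(0,I_m)$ vectors
$Y_1,\xi_2,\xi_3,\ldots$, form
\begin{equation}\label{eq:model}
  Y_i=\rhoV Y_{i-1}+\sqrt{1-\rhoV^2}\,\xi_i\quad(i\ge2),
  \qquad V_i=\|Y_i\|^2,
  \qquad (\Sigma_N)_{ij}=\sqrt{V_iV_j}\,\rhoX^{|i-j|}.
\end{equation}
Let $S_{N,K}\subseteq[N]=\{1,\ldots,N\}$ index the $K$ smallest of
$V_1,\ldots,V_N$. Given $\Sigma_N$, take $X\sim N(0,\Sigma_N)$. The cost of a
set $S\subseteq[N]$ is
\[
  \TC_{\Sigma_N}(S)
  =D_{\mathrm{KL}}\Bigl(\mathcal L\bigl((X_i)_{i\in S}\mid\Sigma_N\bigr)
   \,\Big\|\,\bigotimes_{i\in S}\mathcal L(X_i\mid\Sigma_N)\Bigr).
\]
Two sequences carry all the constants. For $h\ge1$, put
\begin{equation}\label{eq:constants}
  \vartheta_h=(1-\rhoV^{2h})^{-m/2},
  \qquad f(h)=-\tfrac12\log(1-\rhoX^{2h}),
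\end{equation}
and abbreviate $\vartheta=\vartheta_1$ and $c=f(1)$. These are Li's
$\vartheta_{\rhoV,m}$ and $c_{\rhoX}$.

\begin{theorem}[First main result, short form]
For every budget $K_N=o(\sqrt N)$, the cost of $S_{N,K_N}$ tends to zero in
probability. See Theorem~\ref{thm:sub} for the formal statement.
\end{theorem}

\begin{theorem}[Second main result, short form]
If $K_N\sim\lambda\sqrt N$ with $\lambda>0$, then the tail probabilities and
the mean of the cost of $S_{N,K_N}$ are asymptotically at least those of
$c\cdot\Poi(\vartheta\lambda^2)$. See Theorem~\ref{thm:crit} for the formal
statement.
\end{theorem}

Li proves the second result by treating the $N-1$ neighboring pairs as
dependent rare events and finding the limit of every factorial moment of their
count. We instead read the scores from left to right and stop only at the low
ones. There are about $K$ stops. At each of them, whatever has happened before,
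the next score is low with probability about $\vartheta K/N$. The number of
adjacent low pairs is therefore bounded below in distribution by a binomial
variable with mean about $\vartheta K^2/N$. Since the estimate holds given the
entire past, the dependence between different pairs never has to be computed.

Poisson approximation through conditional probabilities given the past goes
back to \citet{freedman1974} and \citet{serfling1975}. Sequential comparison
with independent trials is also standard; see, for example, \citet{lss1997}.
From \citet{li2026} we keep the formula for the cost in terms of gaps, and the
device of comparing $S_{N,K}$ with a threshold set whose size is controlled by
a second moment. Everything we need from these sources is proved below.

\paragraph{Contributions.}
\begin{enumerate}
  \item We prove the critical theorem \citep[Theorem~5.1]{li2026} by a binomial
  comparison, without first establishing a limit law.
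  \item We prove the vanishing theorem \citep[Theorem~2.6]{li2026} by applying
  Markov's inequality to the cost itself. No spacing theorem is needed, and the
  hypothesis weakens to the optimal one.
  \item As a supplement, unused in either proof, we obtain the limit law of the
  critical cost from the same left-to-right reading.
\end{enumerate}

Section~\ref{sec:model} contains the two Gaussian computations and the
statement of the first theorem. Section~\ref{sec:count} introduces threshold
sets, and Section~\ref{sec:critical} treats the critical scale.
Section~\ref{sec:discussion} compares the two proofs.
Appendices~\ref{app:sub} and~\ref{app:binomial} complete the main argument, and
Appendix~\ref{app:limit} proves the supplement.

\section{Gaussian estimates for the model and the first main theorem}
\label{sec:model}

Limits are taken as $N\to\infty$ with the model parameters held fixed, and
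budgets $K_N$ are always integers in $[N]$. Write
$\cF_i=\sigma(Y_1,\ldots,Y_i)$. Since $(Y_1,\ldots,Y_N)$ has a density, the
scores are almost surely positive and distinct, so $S_{N,K}$ is well defined.
Both $\vartheta_h-1$ and $f(h)$ decrease to zero geometrically fast and are
therefore summable.

\subsection{Small-ball bounds from the transition density}

For $p>0$, let $B=B(p)\subset\R^m$ be the closed ball about the origin with
volume $(2\pi)^{m/2}p$. Denote its radius by $\delta$, and set
\[
  \eta=\eta(p)=\exp\{-2\delta^2/(1-\rhoV^2)\}.
\]
Note that $\eta\to1$ as $p\to0$.

\begin{lemma}[Conditional small balls]\label{lem:ball}
For all $i,h\ge1$,
\begin{gather}
  \eta p\le\bP(Y_i\in B)\le p,\label{eq:one}\\
  \eta\vartheta_hp\,\mathbf 1_{\{Y_i\in B\}}
  \le\bP(Y_{i+h}\in B\mid\cF_i)\le\vartheta_hp.\label{eq:cond}
\end{gather}
In particular,
\begin{equation}\label{eq:two}
  \bP(Y_i\in B,\ Y_{i+h}\in B)\le\vartheta_hp^2.
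\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:model}, the law of $Y_{i+h}$ given $\cF_i$ is
$N(\rhoV^hY_i,(1-\rhoV^{2h})I_m)$. Its density at $y$ is
\[
  (2\pi)^{-m/2}\,\vartheta_h
  \exp\Bigl\{-\frac{\|y-\rhoV^hY_i\|^2}{2(1-\rhoV^{2h})}\Bigr\}.
\]
The exponential is at most $1$. It is at least $\eta$ when $y,Y_i\in B$,
because then $\|y-\rhoV^hY_i\|\le2\delta$. Integration over $B$ gives
\eqref{eq:cond}. In the same way, \eqref{eq:one} follows from
$Y_i\sim N(0,I_m)$ and $\eta\le e^{-\|y\|^2/2}\le1$ on $B$. The two upper
bounds together give \eqref{eq:two}.
\end{proof}

\subsection{The cost as a sum over gaps}

The next identity is Li's; we include its proof for completeness.

\begin{lemma}[Gap formula]\label{lem:gap}
If $S=\{i_1<\cdots<i_k\}$ has gaps $g_j=i_{j+1}-i_j$, then
\[
  \TC_{\Sigma_N}(S)=\sum_{j=1}^{k-1}f(g_j).
\]
\end{lemma}

\begin{proof}
Dividing each $X_i$ by $\sqrt{V_i}$ does not change the divergence. It thus
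equals $D_{\mathrm{KL}}(N(0,R)\,\|\,N(0,I_k))=-\frac12\log\det R$, where
$R=(\rhoX^{|i-i'|})_{i,i'\in S}$. A vector with covariance $R$ is obtained
from independent standard normals $\zeta_j$ by setting $Z_1=\zeta_1$ and
$Z_{j+1}=\rhoX^{g_j}Z_j+(1-\rhoX^{2g_j})^{1/2}\zeta_{j+1}$. The map
$\zeta\mapsto Z$ is triangular, so $\det R=\prod_j(1-\rhoX^{2g_j})$.
\end{proof}

\begin{theorem}[First main theorem: vanishing below the square-root scale]
\label{thm:sub}
If $K_N^2/N\to0$, then $\TC_{\Sigma_N}(S_{N,K_N})\to0$ in probability.
\end{theorem}

Appendix~\ref{app:sub} contains the proof. Li's version assumes that
$L_NK_N^2/N\to0$ and $K_N|\rhoX|^{2(L_N+1)}\to0$ for some integers $L_N\ge1$.
The first condition alone implies our hypothesis. The second forces
$\log K_N=O(L_N)$, so together they exclude budgets such as
$\lfloor\sqrt{N/\log N}\rfloor$, which Theorem~\ref{thm:sub} covers.

\section{Auxiliary threshold count and proof roadmap}\label{sec:count}

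Fix $a>0$. From now on,
\begin{equation}\label{eq:threshold}
  p=\frac a{\sqrt N},\qquad
  T_N=\{i\in[N]:Y_i\in B(p)\},\qquad M_N=|T_N|.
\end{equation}
The set $T_N$ indexes the $M_N$ smallest scores. Hence
\begin{equation}\label{eq:nested}
  S_{N,K}\subseteq T_N\ \text{ if }K\le M_N,
  \qquad
  T_N\subseteq S_{N,K}\ \text{ if }M_N\le K.
\end{equation}

\begin{lemma}[Auxiliary threshold count]\label{lem:count}
For each fixed $a>0$, $M_N/\sqrt N\to a$ in probability.
\end{lemma}

This is proved in Appendix~\ref{app:sub}. The two main theorems use it with
different values of $a$. Below the critical scale we take $a$ small, so that
$T_N$ contains the selected set with high probability and has expected cost
$O(a^2)$. At the critical scale we take $a$ just below $\lambda$, so that with
high probability every adjacent pair in $T_N$ is selected.

\section{Critical non-vanishing by binomial comparison}\label{sec:critical}

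\begin{theorem}[Second main theorem: lower bounds at the square-root scale]
\label{thm:crit}
Suppose $K_N/\sqrt N\to\lambda\in(0,\infty)$. For each integer $r\ge1$,
\begin{equation}\label{eq:tail}
  \liminf_{N\to\infty}\bP\bigl(\TC_{\Sigma_N}(S_{N,K_N})\ge rc\bigr)
  \ge\bP\bigl(\Poi(\vartheta\lambda^2)\ge r\bigr).
\end{equation}
For $r=1$ the right side is $1-e^{-\vartheta\lambda^2}>0$, so the cost does not
tend to zero in probability. Moreover,
\begin{equation}\label{eq:mean}
  \liminf_{N\to\infty}\bE\bigl[\TC_{\Sigma_N}(S_{N,K_N})\bigr]
  \ge c\,\vartheta\lambda^2.
\end{equation}
\end{theorem}

Let $A(S)=|\{i:i\in S,\ i+1\in S\}|$ count the adjacent pairs in $S$. The
following inequality, valid for every $N$, takes the place of Li's Poisson
limit theorem. Its proof is the short induction in
Appendix~\ref{app:binomial}.

\begin{lemma}[Auxiliary binomial comparison]\label{lem:binomial}
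Let $q=\eta\vartheta p$. For all integers $k\ge0$ and $r\ge1$,
\[
  \bP(A(T_N)\ge r)\ge\bP(\Bin(k,q)\ge r)-\bP(M_N\le k).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Fix $0<b<a<\lambda$ and let $k=\lfloor b\sqrt N\rfloor$. If $M_N\le K_N$, then
Lemma~\ref{lem:gap} and \eqref{eq:nested} give
\[
  \TC_{\Sigma_N}(S_{N,K_N})\ge cA(S_{N,K_N})\ge cA(T_N).
\]
By Lemma~\ref{lem:binomial}, therefore,
\[
  \bP\bigl(\TC_{\Sigma_N}(S_{N,K_N})\ge rc\bigr)
  \ge\bP(\Bin(k,q)\ge r)-\bP(M_N\le k)-\bP(M_N>K_N).
\]
The last two terms tend to zero by Lemma~\ref{lem:count}. Since $q\to0$ and
$kq\to\vartheta ab$, the first tends to $\bP(\Poi(\vartheta ab)\ge r)$.
Letting $a,b\uparrow\lambda$ proves \eqref{eq:tail}.

Every $x\ge0$ satisfies $x\ge c\sum_{r\ge1}\mathbf 1_{\{x\ge rc\}}$. Summing
\eqref{eq:tail} over $r$ with Fatou's lemma thus bounds the left side of
\eqref{eq:mean} from below by
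$c\sum_{r\ge1}\bP(\Poi(\vartheta\lambda^2)\ge r)=c\,\vartheta\lambda^2$.
\end{proof}

\begin{corollary}[Phase diagram for the cost]\label{cor:phase}
The cost $\TC_{\Sigma_N}(S_{N,K_N})$ tends to zero in probability if and only
if $K_N=o(\sqrt N)$. It tends to infinity in probability if
$K_N/\sqrt N\to\infty$.
\end{corollary}

\begin{proof}
Sufficiency in the first claim is Theorem~\ref{thm:sub}. The proof of
\eqref{eq:tail} applies unchanged along any subsequence on which
$K_N\ge\lambda\sqrt N$. If $K_N$ is not $o(\sqrt N)$, such a subsequence exists
for some $\lambda>0$, which gives necessity. If $K_N/\sqrt N\to\infty$, then
\eqref{eq:tail} holds for every $\lambda$, and its right side tends to $1$ as
$\lambda\to\infty$ for each fixed $r$.
\end{proof}

The main theorems do not require a limit law, but one is available with little
more work.

\begin{proposition}[Supplementary limit law]\label{prop:limit}
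Suppose $K_N/\sqrt N\to\lambda\in(0,\infty)$, and let
$\Pi_h\sim\Poi(\vartheta_h\lambda^2)$, $h\ge1$, be independent. Then
\[
  A(S_{N,K_N})\Rightarrow\Pi_1
  \qquad\text{and}\qquad
  \TC_{\Sigma_N}(S_{N,K_N})\Rightarrow\sum_{h\ge1}f(h)\Pi_h.
\]
\end{proposition}

The first limit is Theorem~5.2 of \citet{li2026}; the second is not determined
in that paper. Both are proved in Appendix~\ref{app:limit}.

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:comparison} lists the steps that have been replaced. The larger
saving is at the critical scale. The $r$th factorial moment of the
adjacent-pair count involves up to $2r$ sites in arbitrary relative position.
Computing it calls for eigenvalue bounds when the sites are close, a decoupling
estimate when they are far apart, and an enumeration of cluster patterns.
Conditioning on the past reduces all of this to a single transition of the
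chain. Below the critical scale, Li first excludes all gaps of length at most
$L_N$ and then bounds every gap by the worst remaining case. Taking the
expectation of the cost avoids both steps, along with the logarithm they lose.

\begin{table}[ht]
\centering\small
\caption{Steps of the two proofs. Numbers in the middle column refer to
\citet{li2026}.}
\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}p{0.21\textwidth}Xp{0.27\textwidth}@{}}
\toprule
Task & Original proof & Present proof\\
\midrule
Small-ball estimates
& Two-point asymptotics (2.3), uniform two-point bound (A.1), bound for any
fixed number of sites (B.1)
& One transition density (Lemma~\ref{lem:ball})\\
\addlinespace
Vanishing cost
& Collision bound (A.2), sparsification with a tuned threshold (4.1), cost of
separated sets (2.5)
& Markov's inequality\\
\addlinespace
Distant pairs
& Decoupling of Gaussian blocks (B.2)
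& Not needed\\
\addlinespace
Poisson tails
& Cluster enumeration, all factorial moments, method of moments (B.3)
& One recursion (Lemma~\ref{lem:binomial})\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Limitations.}
The lower bound in \eqref{eq:cond} uses the Markov property of $(Y_i)$. A
moment computation may adapt more readily to non-Markov score fields or to
higher-dimensional index sets. As in the original paper, the results describe
one step of a Gaussian model and make no assertion about trained decoders.

\section{Conclusion}

Both main theorems of \citet{li2026} follow from the gap formula and the fact
that a Gaussian transition density is bounded everywhere and nearly constant
near the origin. The upper bound controls the number of low scores and their
expected cost. The lower bound turns successive low scores into trials with a
guaranteed chance of producing an adjacent pair.

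\appendix

\section{Proofs of the threshold count and the first main theorem}
\label{app:sub}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
By \eqref{eq:one}, $\bE M_N/\sqrt N\to a$. By \eqref{eq:one} and
\eqref{eq:two},
\[
  \bE M_N^2
  \le Np+p^2\sum_{\substack{i,j\in[N]\\ i\ne j}}\vartheta_{|i-j|}
  \le Np+N^2p^2+2Np^2\sum_{h\ge1}(\vartheta_h-1)
  =a^2N+O(\sqrt N).
\]
Expanding the square now gives $\bE(M_N/\sqrt N-a)^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Fix $a,\varepsilon>0$. If $K_N\le M_N$, then Lemma~\ref{lem:gap} and
\eqref{eq:nested} give
\[
  \TC_{\Sigma_N}(S_{N,K_N})\le\sum_{i,j\in T_N,\ i<j}f(j-i).
\]
By \eqref{eq:two}, the right side has expectation at most
$Np^2\sum_h\vartheta_hf(h)$. Since $Np^2=a^2$, Markov's inequality yields
\[
  \bP\bigl(\TC_{\Sigma_N}(S_{N,K_N})>\varepsilon\bigr)
  \le\bP(M_N<K_N)+\frac{a^2}{\varepsilon}\sum_{h\ge1}\vartheta_hf(h).
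\]
The first term tends to zero by Lemma~\ref{lem:count}, because
$K_N=o(\sqrt N)$. The series is finite, so it remains to let $N\to\infty$ and
then $a\downarrow0$.
\end{proof}

\section{Proof of the auxiliary binomial comparison}\label{app:binomial}

Let $\tau_j$ be the $j$th index $i\ge1$ with $Y_i\in B$, and set
$\tau_j=\infty$ if there is no such index. These times refer to the infinite
sequence and may exceed $N$.

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
Note that $q\le1$ by \eqref{eq:cond}. Say that trial $j$ \emph{succeeds} if
$\tau_j=\infty$ or $Y_{\tau_j+1}\in B$. Let $H_j$ be the number of successes in
the first $j$ trials, with $H_0=0$.

For finite $i$, the event $\{\tau_j=i,\ H_{j-1}=r-1\}$ belongs to $\cF_i$,
since each earlier trial $\ell<j$ is decided at time $\tau_\ell+1\le i$. On
this event $Y_i\in B$, so by \eqref{eq:cond} trial $j$ succeeds with
conditional probability at least $q$. On $\{\tau_j=\infty\}$ it succeeds by
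definition. Summing over the values of $\tau_j$, we obtain, for all $j,r\ge1$,
\begin{align*}
  \bP(H_j\ge r)
  &\ge\bP(H_{j-1}\ge r)+q\,\bP(H_{j-1}=r-1)\\
  &=(1-q)\,\bP(H_{j-1}\ge r)+q\,\bP(H_{j-1}\ge r-1).
\end{align*}
The numbers $\bP(\Bin(j,q)\ge r)$ satisfy this recursion with equality, and
they agree with $\bP(H_j\ge r)$ when $j=0$ or $r=0$. Induction on $j$ gives
\[
  \bP(H_k\ge r)\ge\bP(\Bin(k,q)\ge r).
\]
Finally, suppose $M_N>k$, that is, $\tau_{k+1}\le N$. Each successful trial
$j\le k$ then supplies its own pair $\{\tau_j,\tau_j+1\}\subseteq T_N$, so
$A(T_N)\ge H_k$. The lemma follows.
\end{proof}

Both main theorems are now proved.

\section{Proof of the supplementary limit law}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $w$ be either $f$ or the indicator of $\{1\}$, and let $W(S)$ be the sum of
$w$ over the gaps of a finite set $S$. On subsets of $[N]$, $W$ is respectively
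$\TC_{\Sigma_N}$ or $A$. Adding a point to a nonempty set either appends a gap
or splits one into two shorter gaps. As $w$ is nonnegative and nonincreasing,
$W$ is monotone under inclusion.

Fix $a,b,t>0$, keep the notation \eqref{eq:threshold}, and put
\[
  k=\lfloor b\sqrt N\rfloor,\qquad
  \psi(t)=\sum_{h\ge1}\vartheta_h\bigl(1-e^{-tw(h)}\bigr).
\]
The stationary sequence $(Y_i)$ has the law of a moving average of independent,
identically distributed vectors, so it is ergodic. Since $\bP(Y_1\in B)>0$, all
$\tau_j$ are almost surely finite. Let $G_j=\tau_{j+1}-\tau_j$. Applying
\eqref{eq:cond} on each event $\{\tau_j=i\}$ gives
\[
  \eta\vartheta_hp-(h-1)\vartheta^2p^2
  \le\bP(G_j=h\mid\cF_{\tau_j})\le\vartheta_hp.
\]
For the lower bound, we start from the event of a visit to $B$ at time $i+h$
and remove, for each $0<\ell<h$, the event of visits at both $i+\ell$ and
$i+h$. Each removed event has conditional probability at most
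$\vartheta^2p^2$, by two uses of \eqref{eq:cond}. It follows that
\[
  \bigl|p^{-1}\bP(G_j=h\mid\cF_{\tau_j})-\vartheta_h\bigr|
  \le\min\{\vartheta,\ (1-\eta)\vartheta+h\vartheta^2p\}.
\]
Multiply by $1-e^{-tw(h)}\le tw(h)$ and sum over $h$. By dominated convergence
there are deterministic $\varepsilon_N\to0$, independent of $j$, such that
\[
  \bigl|\bE[e^{-tw(G_j)}\mid\cF_{\tau_j}]-(1-p\psi(t))\bigr|\le p\varepsilon_N.
\]
Let $U_N=\{\tau_1,\ldots,\tau_{k+1}\}$. The gaps $G_1,\ldots,G_{j-1}$ are
$\cF_{\tau_j}$-measurable, so successive conditioning gives
\[
  \bE e^{-tW(U_N)}=\bigl(1-p\psi(t)+o(p)\bigr)^k\longrightarrow e^{-ab\psi(t)}.
\]

By Lemma~\ref{lem:count} and \eqref{eq:nested}, with probability tending to one
we have $U_N\subseteq T_N\subseteq S_{N,K_N}$ if $b<a<\lambda$, and
$S_{N,K_N}\subseteq T_N\subseteq U_N$ if $\lambda<a<b$. By monotonicity,
$e^{-ab\psi(t)}$ bounds $\limsup_N\bE e^{-tW(S_{N,K_N})}$ from above in the
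first case, and bounds the $\liminf$ from below in the second. Letting
$a,b\to\lambda$ in each case shows that
\[
  \bE e^{-tW(S_{N,K_N})}\longrightarrow e^{-\lambda^2\psi(t)}.
\]
This is the Laplace transform of $\sum_hw(h)\Pi_h$, which has finite mean and
is therefore almost surely finite. The continuity theorem for Laplace
transforms completes the proof.
\end{proof}

\end{document}
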